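# THE BREAKDOWN POINT OF NONCONCAVE PENALIZED M-ESTIMATION AFTER RANK SCREENING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Rank sure independence screening (RSIS), followed by nonconcave penalized M-estimation, is a two-step method for ultra-high dimensional regression. Each step resists outlying responses. We determine how many such responses their composition resists. Suppose that $d$ of $p$ independent Gaussian predictors are retained, that $d$ and $\log p$ are $O(n/\log n)$, and that at most $d/2$ coefficients are nonzero. The second step uses a convex loss with linear tails and a bounded penalty, and returns the global minimizer or any point whose objective is no worse than that of the unpenalized fit. If $\theta_n=d\log p/n\to\infty$, the response breakdown point is asymptotic to $\log\log\theta_n/\log\theta_n$. It thus tends to zero, because the order of the outliers can steer the screening. When predictors are screened by their inner products with the response, the breakdown point is asymptotic to the much smaller value $1/(\pi\theta_n)$. Under the same conditions, grouping the response ranks into a fixed number of slices gives a breakdown point bounded away from zero.

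*Key words and phrases:* Breakdown point, Kendall's tau, Mallows model, robust estimation, SCAD, SIS.

## 1. Introduction

Regression problems with far more predictors than observations are often handled in two steps. A marginal statistic selects a manageable set of predictors, and a penalized estimator is then computed on that set. Fan and Lv (2008) developed this approach as sure independence screening (SIS). Since outliers are hard to recognize in such data, Li, Peng and Zhu (2011) proposed a robust version. It retains about $n/\log n$ predictors by Kendall's rank correlation, and then minimizes a least absolute deviation (LAD) or Huber loss with the SCAD penalty of Fan and Li (2001). They expected the combination to keep some of the robustness of its parts, and gave numerical evidence for this. Li, Peng, Zhang and Zhu (2012) later proved a sure screening property for the first step.

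The robustness of each step is well understood. Replacing $m$ responses changes Kendall's correlation by at most $4m/n$. For a given design, the breakdown point of LAD and related estimators was studied by He, Jurečková, Koenker and Portnoy (1990), Ellis and Morgenthaler (1992), and Mizera and Müller (1999). For a Gaussian design with $o(n)$ columns, Dwork, McSherry and Talwar (2007) showed that LAD tolerates a fraction of about 0.239 of arbitrary responses. Karmalkar and Price (2019) extended this threshold to $d$-sparse signals when $n$ is a large multiple of $d\log(p/d)$. More recently, Ghosh and Thoresen (2026) examined the breakdown of the marginal estimators in a robust screening rule. Shin and Park (2026) transferred boundedness under response replacement from a robust initial fit to a SCAD fit, including a screened version.

These results do not give the breakdown point of the two-step M-estimator. The contaminated responses choose the design of the second step, so that design is neither fixed nor Gaussian. Fan, Guo and Hao (2012) showed that screening and fitting on the same data is hazardous even without contamination. Deng et al. (2020) showed that knowledge of the data helps an adversary who attacks the LASSO. In our problem, a union bound over all submodels gives a positive breakdown point when $\theta_n=d\log p/n$ is bounded. For $d$ of order $n/\log n$, however, this covers only polynomially many predictors.

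We find the first-order behavior of the breakdown point when $\theta_n\to\infty$, for independent Gaussian predictors and under the conditions of Subsection 2.3. For example, let $d=[cn/\log n]$ and $\log p\sim n^\alpha$ with $0<\alpha<1$. The least number of replaced responses that can make the estimator unbounded is then asymptotic to

$$
\frac{n\log\log n}{\alpha\log n}\quad\text{after RSIS},\qquad\qquad \frac{n^{1-\alpha}\log n}{\pi c}\quad\text{after SIS}.
$$

Ranks therefore gain a power of $n$, but they do not give a positive breakdown point. The loss comes from the freedom to order the outliers among themselves, and it disappears when the ranks are coarsened.

Section 2 defines the estimators and states their breakdown properties. Section 3 treats sliced ranks, and Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2. Breakdown of Two-step Penalized M-estimation

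### 2.1. Screening and estimation

Consider the linear model $y=X\beta_0+e$, where $X=(x_{ij})$ is $n\times p$ with columns $X_1,\ldots,X_p$. Let $I$ be the support of $\beta_0$, and call the columns outside $I$ *null*. All quantities may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $[\cdot]$ for the integer part.

Let $r=(r_1,\ldots,r_n)$ be the vector of ranks of the responses. Throughout, ties are broken by index, so $r$ is a permutation. For $x\in\mathbb R^n$, put

$$
K_r(x)=\sum_{i<l}\operatorname{sgn}(r_i-r_l)\operatorname{sgn}(x_i-x_l). \tag{2.1}
$$

RSIS retains the set $\mathcal M=\mathcal M(r)$ of the $d$ indices with the largest $|K_r(X_j)|$. In the absence of ties, the statistic of Li, Peng and Zhu (2011) is $K_r(X_j)/\{2n(n-1)\}$. By SIS we mean the rule that retains the $d$ largest $|X_j^Ty|$, the predictors being standardized in the population.

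The second step uses the objective function

$$
Q(b)=\sum_{i=1}^n\rho\{y_i-(Xb)_i\}+n\sum_{j\in\mathcal M}p_\lambda(|b_j|), \tag{2.2}
$$

for $b$ supported on $\mathcal M$. Let $\tilde\beta$ be an unpenalized M-estimate on $\mathcal M$. We allow $\hat\beta=\hat\beta(y)$ to be any vector supported on $\mathcal M$ such that

$$
Q(\hat\beta)\le Q(\tilde\beta). \tag{2.3}
$$

This covers the global minimizer and the output of any descent algorithm started at $\tilde\beta$.

### 2.2. The breakdown point

We use the replacement breakdown point of Donoho and Huber (1983), with the design left intact. Let $\mathcal Y_m$ be the set of vectors that differ from $y$ in at most $m$ coordinates, and define

$$
\varepsilon^*=\frac1n\min\Big\{m:\ \sup_{y'\in\mathcal Y_m}\|\hat\beta(y')\|=\infty\Big\}, \tag{2.4}
$$

with $\min\emptyset=\infty$. Both steps are applied to $y'$. A subscript on $\varepsilon^*$ or $\hat\beta$ indicates the screening rule.

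### 2.3. Asymptotic properties

We use the following conditions.

**(C1)** The entries of $X$ are independent $N(0,1)$ variables, and $e$ is independent of $X$.

**(C2)** $1\le d\le p$ and $|I|\le d/2$. For a constant $C_0$, both $d$ and $\log p$ are at most $C_0n/\log n$.

**(C3)** $\rho$ is convex, and $\rho(t)/|t|$ has a finite positive limit as $|t|\to\infty$. There is a finite $A_n$, not depending on the responses, such that $0\le p_\lambda(\cdot)\le A_n$ for every $\lambda$ that may be used.

**(C4)** $\theta_n=d\log p/n\to\infty$.

Condition (C1) is the design of the ultra-high dimensional simulation in Li, Peng and Zhu (2011). It places no restriction on the error distribution. Condition (C3) holds for the LAD and Huber losses with the SCAD penalty, when $\lambda$ is chosen in any way from a bounded set. For $d=[cn/\log n]$, condition (C4) says that $p$ grows faster than every power of $n$.

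**Theorem 1.** (Rank screening) *Suppose that* (C1)–(C4) *hold.*

(i) *As $n\to\infty$,*
$$
\varepsilon^*_{\rm RSIS}=\{1+o_P(1)\}\frac{\log\log\theta_n}{\log\theta_n}.
$$

(ii) *There is $\epsilon_1>0$, depending only on $C_0$, with the following property. If $z$ has at most $\epsilon_1n$ nonzero coordinates and $(z,X_I,e)$ is independent of the null columns, then $\sup_{s\in\mathbb R}\|\hat\beta_{\rm RSIS}(y+sz)\|<\infty$ with probability tending to one.*

**Theorem 2.** (Inner product screening) *Suppose that* (C1)–(C4) *hold.*

(i) *As $n\to\infty$,*
$$
\varepsilon^*_{\rm SIS}=\frac{1+o_P(1)}{\pi\theta_n}.
$$

(ii) *Fix $\eta>0$, and let $z$ be the indicator vector of a nonrandom set of at least $(1+\eta)n/(\pi\theta_n)$ observations. With probability tending to one, $\|\hat\beta_{\rm SIS}(y+sz)\|\to\infty$ as $s\to\infty$.*

The second parts show that the two rules fail differently. After SIS, a common shift of a few responses is asymptotically as harmful as any contamination. After RSIS, a pattern of shifts affecting a vanishing fraction of the responses causes breakdown only if it is adapted to the null columns.

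The rate in Theorem 1 has an informal explanation. The retained set is sensitive to the ranks at a resolution of about $n/\sqrt{\theta_n}$. A group of $m$ outliers can therefore produce about $\theta_n^{m/2}$ essentially different submodels. Each is vulnerable to those outliers with probability about $(m/n)^{n/2}$. The two factors balance when $(m/n)\log\theta_n\approx\log(n/m)$.

For completeness, we record what the usual union bound gives when (C4) fails.

**Proposition 1.** *If* (C1)–(C3) *hold and $\theta_n$ is bounded, there is $c>0$ such that $P(\varepsilon^*\ge c)\to1$ for every rule that retains $d$ predictors.*

Thus, under (C1)–(C3) with $d=[cn/\log n]$, either two-step estimator has a breakdown point bounded away from zero exactly when $p$ grows at most polynomially.

## 3. Sliced Rank Screening

The explanation above suggests limiting what the screening step reads from each response. For an integer $G$ with $2\le G\le n$, replace $y_i$ by its slice number $\lceil Gr_i/n\rceil$, and apply RSIS to these numbers, again breaking ties by index. The second step uses the responses themselves. Let $\varepsilon_G^*$ be the resulting breakdown point.

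**Theorem 3.** *Suppose that* (C1)–(C4) *hold. There are constants $c,C>0$, depending only on $C_0$, such that the following statements hold.*

(i) (Robustness) *$P(\varepsilon^*_G\ge c/\log G)\to1$.*

(ii) (Sure screening) *If the errors are i.i.d. normal and $|\operatorname{corr}(x_{1j},y_1)|\ge C(\log p/n)^{1/2}$ for all $j\in I$, then $P(I\subset\mathcal M)\to1$.*

A fixed number of slices therefore gives a positive breakdown point throughout the range (C2). With normal errors, it still retains correlations of the usual order $(\log p/n)^{1/2}$.

## 4. Concluding Remarks

Our results support the use of ranks in the screening step. They also show that the robustness of a two-step method cannot be read off from its steps separately.

Theorem 1(i) is a limit statement and should not be used as a numerical approximation: $\log\log\theta/\log\theta$ still exceeds 0.239 at $\theta=10^4$. Its upper bound proves that a harmful ordering exists, and we do not know whether one can be found efficiently. We have not treated correlated predictors, unbounded penalties, bounded losses, or local minimizers that violate (2.3).

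## Appendix

Write $\theta=\theta_n$, $L=\log p$ and $\Gamma=n/d$. For a number $m$ of replaced responses, write $\epsilon=m/n$ and $\ell=\log(1/\epsilon)$. Positive constants $c,C$ may change from line to line, and $n$ is taken large. By (C2),

$$
\log n\le C_0\Gamma,\qquad n^d\le e^{C_0n},\qquad L=\theta\Gamma,\qquad \theta\le n. \tag{A.1}
$$

Under (C4), also $d\to\infty$ and $L/\log n\to\infty$. The standard concentration, covering and empirical process bounds used below can be found in Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

Call a matrix $A$ with $n$ rows *$m$-fragile* if there are $b\ne0$ and a set $T$ of size $m$ with $\|(Ab)_{T^c}\|_1\le\|(Ab)_T\|_1$. Adding columns, or changing their signs, preserves fragility. The first lemma is a version of the classical criterion for a fixed design.

**Lemma 1.** *Assume* (C3). *Let $y^{(1)},y^{(2)},\ldots$ agree with $y$ outside a set $T$ of size $m$, and lead to the same set $\mathcal M$.*

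(i) *If $\|\hat\beta(y^{(s)})\|\to\infty$, then $X_{\mathcal M}$ is $m$-fragile, with this $T$. If moreover $X_{\mathcal M}$ has full column rank, then $\|y^{(s)}\|\to\infty$.*

(ii) *If $\min_{i\in T}y_i^{(s)}\to\infty$, and some $\xi$ in the column space of $X_{\mathcal M}$ has $\sum_{i\in T}\xi_i>\|\xi_{T^c}\|_1$, then $\|\hat\beta(y^{(s)})\|\to\infty$.*

**Proof.** Rescale so that $\rho(t)/|t|\to1$. Then $\rho$ is 1-Lipschitz, and $\rho(t-v)-\rho(t)\to-v$ as $t\to\infty$. For $b$ supported on $\mathcal M$, let
$$R_s(b)=\sum_i[\rho\{y_i^{(s)}-(Xb)_i\}-\rho(y_i^{(s)})].$$
By (2.3), $R_s(\hat\beta)\le\min R_s+A\le A$ for a constant $A$ free of $s$.

As $\|b\|\to\infty$, uniformly in $s$,
$$R_s(b)\ge\|(Xb)_{T^c}\|_1-\|(Xb)_T\|_1-o(\|b\|).$$
Any limit point of $\hat\beta/\|\hat\beta\|$ therefore shows fragility. Along a bounded subsequence of $y^{(s)}$ we would have $R_s(b)\ge\|Xb\|_1-o(\|b\|)$, and full rank would keep $\hat\beta$ bounded. This proves (i).

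For (ii), write $\xi=Xb$. Then $\lim_{a\to\infty}\lim_{s\to\infty}R_s(ab)/a<0$, so $R_s(\hat\beta)\to-\infty$. Since $|R_s(\hat\beta)|\le\|X\hat\beta\|_1$, the claim follows. $\square$

There are finitely many pairs $(T,\mathcal M)$. Hence breakdown with $m$ replacements always yields a sequence as in (i).

Let $\gamma$ be the standard normal law on $\mathbb R^n$. Put $\bar F_n(t)=\gamma(K_r\ge t)$ and $M_n(\kappa)=\int e^{\kappa K_r}d\gamma$. These do not depend on $r$, and $M_n\ge1$. Define

$$
dP_{r,\kappa}=e^{\kappa K_r}\,d\gamma/M_n(\kappa).
$$

Under this law the ranks of $x$ follow the model of Mallows (1957).

**Lemma 2.** (i) *For all real $\kappa$ and $u>0$, $P_{r,\kappa}(|K_r-E_{r,\kappa}K_r|\ge u)\le2e^{-u^2/n^3}$. For $0<\kappa\le1/n$, $E_{r,\kappa}K_r\asymp\kappa n^3$.*

(ii) *Let $t>0$ be a possible value of $K_r$ with $n^3\log n=o(t^2)$ and $t=o(n^2)$. There is $\kappa\asymp t/n^3$ such that $P_{r,\kappa}(K_r=t)\ge n^{-2}$, and hence*

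$$
\bar F_n(t)\le e^{-\kappa t}M_n(\kappa)\le n^2\gamma(K_r=t). \tag{A.2}
$$

(iii) *Under* (C2) *and* (C4), *for each fixed real $a$ there is a possible value $t\asymp(n^3L)^{1/2}$ with $n^a\le p\bar F_n(t)\le n^{a+1}$.*

**Proof.** Insert the coordinates one at a time in the order $r$. This writes $K_r$ as a sum of independent variables $V_l$, $l\le n$, with $V_l$ uniform on $\{1-l,3-l,\ldots,l-1\}$. Tilting preserves independence, so Hoeffding's inequality gives the tail bound. The derivative of $E_{r,\kappa}K_r$ in $\kappa$ is the variance. For $0\le\kappa\le1/n$ this is of order $n^3$, since the tilted probabilities of $V_l$ are within a factor $e^2$ of uniform. This proves (i).

Convolution preserves log-concavity, so $t$ is a mode of $K_r$ under $P_{r,\kappa}$ for some real $\kappa$. There are at most $n^2$ possible values, which gives $P_{r,\kappa}(K_r=t)\ge n^{-2}$. The tail bound forces $E_{r,\kappa}K_r\sim t$. The mean is increasing in $\kappa$, so $\kappa\asymp t/n^3$. This proves (ii).

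For (iii), take the largest possible $t$ with $p\bar F_n(t)\ge n^a$. By (i), $t\le C(n^3L)^{1/2}$. By (ii), $\bar F_n(t_0)\ge n^{-2}\exp(-Ct_0^2/n^3)$ for possible values $t_0\asymp(n^3L)^{1/2}$, so $t\ge c(n^3L)^{1/2}$. Undoing one adjacent inversion raises $K_r$ by 2, and is at most an $(n-1)$-to-one map on rank patterns. Hence $\bar F_n(t)\le n\bar F_n(t+2)\le n^{a+1}/p$. $\square$

**Lemma 3.** *Let $0\le\kappa\le1/(8n)$, and let $\mu_r$ be the mean vector of $P_{r,\kappa}$.*

(i) *The Lebesgue density of $P_{r,\kappa}$ is at most 1, and $E_{r,\kappa}\exp\{a^T(x-\mu_r)\}\le\exp(2\|a\|^2)$ for all $a\in\mathbb R^n$.*

(ii) *$\|\mu_r\|_\infty\le C_1\|\mu_r\|_1/n$ for an absolute constant $C_1$.*

(iii) *$\int(dP_{r,\kappa}\,dP_{r',\kappa})^{1/2}\le\exp(-c\kappa^2\|r-r'\|^2)$.*

**Proof.** The density is at most $e^{\kappa n^2/2}(2\pi)^{-n/2}\le1$.

We use the following case of Theorem 2.1 of Wu (2006). Suppose that changing coordinate $l$ changes the conditional law of coordinate $i$ by at most $c_{il}$ in total variation, and that $\max_i\sum_lc_{il}\le1/2$. Then
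$$\operatorname{Var}f\le2\sum_iE\operatorname{Var}(f\mid x_l,\ l\ne i)$$
for every square integrable $f$.

Apply this to the law proportional to $\exp\{a^Tx+\kappa K_r(x)\}\,d\gamma$. The conditional density of $x_i$ relative to $N(a_i,1)$ lies between $e^{-1/4}$ and $e^{1/4}$. Changing $x_l$ alters it by a factor between $e^{-4\kappa}$ and $e^{4\kappa}$, so $c_{il}\le4\kappa$. Thus the covariance matrix has norm at most $2e^{1/4}<4$. This matrix is the Hessian at $a$ of the log moment generating function of $P_{r,\kappa}$, which proves (i).

By symmetry, $\mu_{r,i}=\bar\mu(r_i)$ for a function $\bar\mu$ that does not depend on $r$. Its values sum to zero, because $\sum_ix_i$ is independent of the ranks under $\gamma$. If $r_l=r_i+1$, then $K_r(x)-\operatorname{sgn}(x_l-x_i)$ is symmetric in $x_i$ and $x_l$. Consequently
$$
\bar\mu(r_i+1)-\bar\mu(r_i)=\tanh(\kappa)\,E_{r,\kappa}|x_l-x_i|\asymp\kappa,
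$$
by the bounds on the conditional densities. It follows that $\|\mu_r\|_\infty\le C\kappa n$ and $\|\mu_r\|_1\ge c\kappa n^2$, which proves (ii). It also follows that $\|\mu_r-\mu_{r'}\|\ge c\kappa\|r-r'\|$.

By the Cauchy–Schwarz inequality, the integral in (iii) is at most $(E_{r,\kappa}e^{-a^Tx}E_{r',\kappa}e^{a^Tx})^{1/2}$. Taking $a=(\mu_r-\mu_{r'})/8$ in (i) bounds this by $\exp(-\|\mu_r-\mu_{r'}\|^2/32)$. $\square$

**Lemma 4.** *Assume* (C1) *and* (C2). *There are $\epsilon_0>0$ and an event $\mathcal E$, determined by $X_I$ and with probability tending to one, on which the following holds. For all $r$, $0\le\kappa\le1/(8n)$ and $1\le m\le\epsilon_0n$, a matrix $Y$ with $d$ independent columns of law $P_{r,\kappa}$ satisfies*

$$
P\{(X_I,Y)\text{ is }m\text{-fragile}\}\le(C\epsilon\ell)^{n/2},
$$

*where $X_I$ is held fixed.*

**Proof.** Let $\mathcal E$ be the event that $\|X_I\|\le2\sqrt n$ and that, for every unit vector $b_0$, at least $cn$ entries of $X_Ib_0$ exceed $4C_1+1$. Since $|I|=o(n)$, the uniform law of large numbers for half-spaces gives $P(\mathcal E)\to1$ for small $c$.

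Consider $v=X_Ib_0+a\mu_r$, and put $a'=\|a\mu_r\|_1/n$. If $a'\ge4\|b_0\|$, then $\|v\|_1\ge a'n/2$. Otherwise $\|a\mu_r\|_\infty\le4C_1\|b_0\|$, and so $\|v\|_1\ge cn\|b_0\|$. In both cases $\|v\|\le C\sqrt n(\|b_0\|+a')$. Therefore

$$
\|v\|+\sqrt n\|b_0\|\le Cn^{-1/2}\|v\|_1. \tag{A.3}
$$

Let $\tilde Y=Y-\mu_r\mathbf 1^T$. By Lemma 3(i) and $1/4$-nets of the two unit spheres, $\|\tilde Y\|\le C\sqrt{n\ell}$ except with probability $\epsilon^n$. Assume this bound.

Suppose that $\xi=X_Ib_0+Yb$ shows fragility. Write $\xi=v+\tilde Yb$, with $v$ as above. By (A.3),
$$
\|\xi\|_1\le2\sqrt m\|\xi\|\le C\sqrt\epsilon\|\xi\|_1+C\sqrt m\|\tilde Yb\|.
$$
For small $\epsilon_0$, this gives $\|\xi\|_1\le Cn\sqrt{\epsilon\ell}\,\|b\|$. Using (A.3) again, $\|b_0\|\le C\sqrt\ell\,\|b\|$. We may therefore take $\|b\|=1$ and $\|b_0\|\le n$.

By (A.1), this set of coefficients has an $n^{-2}$-net of size at most $e^{Cn}$. Since $\|(X_I,Y)\|\le Cn$, some point of the net satisfies

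$$
\|X_Ib_0+Yb\|_1\le Cn\sqrt{\epsilon\ell}. \tag{A.4}
$$

Bobkov and Chistyakov (2014) proved that if independent vectors in $\mathbb R^n$ have densities $f_j$, the density $f$ of their sum satisfies $\|f\|_\infty^{-2/n}\ge e^{-1}\sum_j\|f_j\|_\infty^{-2/n}$. By Lemma 3(i), $Yb$ thus has density at most $e^{n/2}$. An $L_1$ ball of radius $R$ has volume at most $(2eR/n)^n$. So (A.4) has probability at most $(C\epsilon\ell)^{n/2}$ at each point, and summing over the net completes the proof. $\square$

For an integer $w$, call the vector $(\lceil r_i/w\rceil)_{i\le n}$ the *$w$-partition* of $r$. The next lemma shows that the cost of choosing $r$ adaptively is governed by the number of available partitions.

**Lemma 5.** *Assume* (C1), (C2) *and* (C4). *There are $\epsilon_0>0$ and an integer $w\asymp n/\sqrt\theta$ with the following property. Let $\Pi$ be a random set of rank vectors having at most $N$ distinct $w$-partitions, with $(\Pi,X_I)$ independent of the null columns. For $1\le m\le\epsilon_0n$,*

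$$
P\{X_{\mathcal M(r)}\text{ is }m\text{-fragile for some }r\in\Pi\}\le N\exp\Big(-\frac{n\ell}2+Cn\sqrt\ell\Big)+o(1).
$$

**Proof.** By Lemma 2, choose $t$ with $n^2\le p\bar F_n(t)\le n^3$, and the corresponding $\kappa\asymp(L/n^3)^{1/2}$. Then $\kappa n\to0$ and $pe^{-\kappa t}M_n(\kappa)\le n^5$. Let $w=2^J$ be the largest power of two with $\kappa^2w^2d\le1$.

For a fixed $r$, fewer than $d$ null columns have $K_r\ge t$ with probability at most $e^{-n^2/16}$. So, with probability tending to one, this happens for none of the $n!$ rank vectors. Each $\mathcal M(r)\setminus I$ is then contained in a set of $d$ null columns with $|K_r|\ge t$.

Condition on $(\Pi,X_I)$, with $\mathcal E$ holding. Let $F$ be the event that $(X_I,Y)$ is $m$-fragile. Summing over the choices of columns and signs, it remains to bound

$$
(2p)^d\sum_{\mathcal C}\gamma^{\otimes d}\Big\{F,\ \max_{r\in\mathcal C}\sum_{j=1}^dK_r(Y_j)\ge dt\Big\}. \tag{A.5}
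$$

Here $\mathcal C$ runs over at most $N$ classes, each consisting of all rank vectors with a given $w$-partition.

Fix $\mathcal C$ and $r^0\in\mathcal C$. Let $D_r$ be the part of $\kappa\sum_jK_r(Y_j)$ contributed by pairs of observations in the same block, and let $D^*=\max_{r\in\mathcal C}|D_r|$. The remaining part is the same for all $r\in\mathcal C$. Write $E_0$ for expectation when the columns are independent with law $P_{r^0,\kappa}$. A change of measure bounds the term of (A.5) belonging to $\mathcal C$ by

$$
\{2pe^{-\kappa t}M_n(\kappa)\}^dE_0(e^{2D^*}1_F)\le e^{Cn}E_0(e^{2D^*}1_F). \tag{A.6}
$$

We first control $D^*$ under $\gamma^{\otimes d}$. Write $D_r=\sum_{l=1}^JD_{r,l}$, where $D_{r,l}$ collects the pairs first separated by the $(w2^{-l})$-partition of $r$. Within $\mathcal C$ there are at most $2^{nl}$ such partitions, and each determines $D_{r,l}$. This variable has mean zero, and changing one entry of $Y$ changes it by at most $2\kappa w2^{-l}$. The bounded differences inequality gives $Ee^{sD_{r,l}}\le\exp(s^2n4^{-l}/2)$ for real $s$. By Hölder's inequality with weights $2^{-l}$, for $s>0$,

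$$
\log Ee^{sD^*}\le\sum_{l=1}^J2^{-l}\Big\{(nl+1)\log2+\frac{s^2n}2\Big\}\le n(2+s^2).
$$

Under $\gamma^{\otimes d}$, the rank patterns within the blocks are independent of the unordered values in the blocks. The former determine all the $D_r$, and the latter determine the remaining part of $\kappa\sum_jK_r(Y_j)$. Hence
$$
E_0e^{2sD^*}=\frac{Ee^{D_{r^0}+2sD^*}}{Ee^{D_{r^0}}}\le Ee^{(2s+1)D^*}\le e^{Cns^2},\qquad s\ge1.
$$
Take $s=\sqrt\ell$. Hölder's inequality and Lemma 4 give
$$
E_0(e^{2D^*}1_F)\le e^{Cns}(C\epsilon\ell)^{n(1-1/s)/2}\le\exp(-n\ell/2+Cn\sqrt\ell).
$$
With (A.5) and (A.6), this proves the lemma. $\square$

**Proof of Theorem 1(ii) and of the lower bound in Theorem 1(i).** Fix $0<\eta<1$, and let $m=[(1-\eta)n\log\log\theta/\log\theta]$. Then $\ell\sim\log\log\theta$. Let $\Pi$ consist of the rank vectors of the elements of $\mathcal Y_m$.

The unchanged responses keep their relative order, and the block sizes are fixed. So a $w$-partition is determined by the replaced positions and their block labels. Thus we may take $N=2^n(C\sqrt\theta)^m$. The first term in Lemma 5 is then
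$$\exp[-\{\eta/2+o(1)\}n\log\log\theta]\to0.$$
By Lemma 1(i), $P(\varepsilon^*_{\rm RSIS}>m/n)\to1$.

For (ii), the rank vector of $y+sz$ takes at most $n^2$ values as $s$ varies. Apply Lemmas 5 and 1(i) with $N=n^2$, $m=[\epsilon_1n]$ and $\epsilon_1$ small. $\square$

We now prepare the upper bound. Fix $\eta>0$, and put

$$
m=\lceil(1+\eta)n\log\log\theta/\log\theta\rceil,\qquad T=\{1,\ldots,m\},\qquad U=T^c.
$$

Since $\theta\le n$, we have $\epsilon\ge\log\log n/\log n$. With (C2) and (A.1), this gives

$$
\Gamma\le L=o(m),\qquad \epsilon^3L/\log n\to\infty. \tag{A.7}
$$

Condition on $(X_I,y)$; the bounds below are uniform in its value. For a permutation $\sigma$ of $\{1,\ldots,m\}$, replace $y_i$ by $s+\sigma_i$ for $i\in T$, and let $s\to\infty$. For large $s$ the rank vector $r$ is constant, and

$$
K_r(x)=B(x)+K_\sigma(x_T).
$$

Here $B(x)$ is a function of $x_U$ plus $\sum_{i\in T}\psi(x_i)$, where $\psi(z)=\sum_{l\in U}\operatorname{sgn}(z-x_l)$. It does not depend on $\sigma$.

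Put $H=(x_U,B)$ and $\Sigma=\sum_{i\in T}x_i$. Both are symmetric in the coordinates of $x_T$. Therefore, under $\gamma$,

$$
\text{the rank pattern of }x_T\text{ is uniform and independent of }(H,\Sigma). \tag{A.8}
$$

The next two lemmas produce two kinds of columns that look alike on $U$ and to the screening rule, but have different sums on $T$.

**Lemma 6.** *Let $\Delta=c\sqrt{m\Gamma}$, with $c$ small. There is a set $\mathcal G$ with $\gamma(H\notin\mathcal G)\le e^{-cm}$ such that, for each $H\in\mathcal G$, some integer $a(H)\in[-n^2,n^2]$ satisfies*

$$
\gamma\{\Sigma\le a(H)\mid H\}\ge e^{-C_2\Gamma},\qquad \gamma\{\Sigma\ge a(H)+\Delta\mid H\}\ge e^{-C_2\Gamma},
$$

*where $C_2$ is a constant.*

**Proof.** The $u=n-m$ values in $x_U$ cut the line into intervals $J_0<\cdots<J_u$, and $\psi=2i-u$ on $J_i$. Fix a small $\zeta>0$. Except with probability $e^{-cn}$, two properties hold:

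- $|\Phi(z)-i/u|\le\zeta$ for all $i$ and all $z\in J_i$.
- At most $3\zeta u$ intervals have normal measure below $\zeta/u$.

The first is the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, represent the measures as independent standard exponentials divided by their sum. Except with probability $e^{-cn}$, the sum is at most $2u$, and at most $3\zeta u$ of the exponentials are below $2\zeta$.

In each interval of measure at least $\zeta/u$, choose a subinterval $J_i'$ of exactly that measure. Let $v=[u/10]$. Let $\Omega$ be the union of the rectangles $J_i'\times J_l'$ with $i,l\in[0.7u,(0.7+10\zeta)u]$ for which $J'_{i+v}$ and $J'_{l-v}$ also exist. There are at least $3\zeta u$ choices of each index, so $\Omega$ has normal measure at least $9\zeta^4$.

Map each rectangle onto $J'_{i+v}\times J'_{l-v}$ by a measure-preserving bijection, and call the combined map $\iota$. It preserves $\psi(z_1)+\psi(z_2)$. Since $\Phi^{-1}(0.8)+\Phi^{-1}(0.6)>2\Phi^{-1}(0.7)$, for small $\zeta$ it increases $z_1+z_2$ by an amount between two positive constants. Also $\iota\Omega$ is disjoint from $\Omega$.

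Divide the coordinates in $T$ into pairs, leaving one over if necessary. Let the $\sigma$-field $\mathcal O$ reveal all of $x$, except that for a pair in $\Omega\cup\iota\Omega$ it reveals only the set $\{z,\iota z\}$ containing that pair. Then $H$ is $\mathcal O$-measurable. Given $\mathcal O$, the sum $\Sigma$ is a constant $\Sigma_0$ plus independent symmetric signs with weights between $c$ and $C$.

Except with probability $e^{-cm}$, the two properties above hold, there are at least $cm$ signs, and $|\Sigma_0|\le n^2$. Call this event $\mathcal O_0$. On it, divide the signs into $\lceil\Gamma\rceil$ groups of at least $cm/\Gamma$ terms. By the Paley–Zygmund inequality and symmetry, each group sum is at least half its standard deviation with probability at least $3/32$. Hence each of the events $\Sigma-\Sigma_0\ge\Delta$ and $\Sigma-\Sigma_0\le-\Delta$ has conditional probability at least $(3/32)^{\lceil\Gamma\rceil}$.

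Let $\mathcal G=\{H:\gamma(\mathcal O_0\mid H)\ge1/2\}$. Markov's inequality gives the bound on its complement. For $H\in\mathcal G$, some integer $a(H)\in[-n^2,n^2]$ satisfies
$$\gamma\{\mathcal O_0,\ a(H)\le\Sigma_0<a(H)+1\mid H\}\ge1/(6n^2).$$
The lemma follows because $\Delta\ge1$ and $\log n\le C_0\Gamma$. $\square$

**Lemma 7.** *There are numbers $t,t'$ and sets $A_+,A_-\subset\mathbb R^n$, determined by $(H,\Sigma)$, with the following properties.*

(i) *$p\bar F_n(t)\le1/n$, and $B=t-t'$ on $A_+\cup A_-$.*

(ii) *$\gamma(A_+)=\gamma(A_-)$, and $q=\gamma(A_\pm)\bar F_m(t')\ge e^{-C\Gamma}/p$.*

(iii) *$x_U$ has the same law $\nu$ given $A_+$ as given $A_-$, and $E_\nu\|x_U\|^2\le Cn$.*

(iv) *$\Sigma(x)-\Sigma(x')\ge\Delta$ for $x\in A_+$ and $x'\in A_-$.*

(v) *$\chi(\sigma,\sigma')=\gamma\{K_{\sigma'}(x_T)\ge t'\mid K_\sigma(x_T)\ge t'\}\le n^2\exp(-cLn^{-3}\|\sigma-\sigma'\|^2)$.*

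**Proof.** Take $t$ and $\kappa$ from Lemma 2, with $n^{-2}\le p\bar F_n(t)\le n^{-1}$. Fix $\sigma$. By (A.2), $\gamma(K_r=t)\ge n^{-4}/p$. The conditional law $\gamma(\cdot\mid K_r=t)$ is therefore bounded by $n^4p\gamma$. It equals $P_{r,\kappa}(\cdot\mid K_r=t)$, so it is also bounded by $n^2P_{r,\kappa}$.

By the first bound and (A.7), $H\notin\mathcal G$ has conditional probability tending to zero. By (A.8), the law of $K_\sigma(x_T)$ under $P_{r,\kappa}$ is the tilted law in dimension $m$. The second bound and Lemma 2(i) then show that $K_\sigma(x_T)<c\kappa m^3$ has conditional probability at most $2n^2\exp(-c\epsilon^3L)\to0$.

The pair $(K_\sigma(x_T),a(H))$ takes at most $3n^4$ values. So there are $t'\ge c\kappa m^3$ and an integer $a$ such that the event $\mathcal A=\{H\in\mathcal G,\ B=t-t',\ a(H)=a\}$ satisfies

$$
\gamma(\mathcal A)\,\gamma\{K_\sigma(x_T)=t'\}\ge n^{-9}/p. \tag{A.9}
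$$

Given $H$, the law of $\Sigma$ is continuous, since $\Sigma$ is independent of $x_U$ and $B$ is discrete. By Lemma 6, we may choose
$$A_+\subset\mathcal A\cap\{\Sigma\ge a+\Delta\},\qquad A_-\subset\mathcal A\cap\{\Sigma\le a\}$$
as conditional tails of $\Sigma$, each of probability exactly $e^{-C_2\Gamma}$ given $H$ on $\mathcal A$. This gives (i), (ii), (iv) and the equality of laws in (iii). As $\gamma(A_\pm)\ge e^{-n}$, we have $E_\nu\exp(\|x_U\|^2/4)\le e^n2^{n/2}$. Jensen's inequality completes (iii).

By (A.9) and Lemma 2(i), $t'^2\le Cm^3L$, while $t'^2\ge cm^3\epsilon^3L$. By (A.7), Lemma 2(ii) applies to $t'$ in dimension $m$. It gives $\kappa'\ge c\kappa$ with $\kappa'm\to0$. Markov's inequality yields
$$
\gamma\{K_\sigma(x_T)\ge t',\ K_{\sigma'}(x_T)\ge t'\}\le e^{-\kappa't'}M_m(\kappa')\int(dP_{\sigma,\kappa'}\,dP_{\sigma',\kappa'})^{1/2}.
$$
Now (v) follows from (A.2) and Lemma 3(iii), both in dimension $m$. $\square$

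**Proof of the upper bound in Theorem 1(i).** We apply a weighted second moment argument to a well-separated family of orderings.

*Step 1. The orderings.* Choose $\alpha>0$ with $(1+\eta)(1/2-\alpha)>1/2$, and let $R=n\theta^{\alpha-1/2}\ge1$. A ball of radius $R\sqrt m$ in $\mathbb R^m$ contains at most $(CR)^m$ integer points. Greedy selection gives a family $\mathcal P$ of at least $m!/(CR)^m$ permutations at mutual distances at least $R\sqrt m$. Thus

$$
\log|\mathcal P|\ge(1+\eta)\{1/2-\alpha-o(1)\}\,n\log\log\theta. \tag{A.10}
$$

By Lemma 7(v), distinct members satisfy

$$
\chi(\sigma,\sigma')\le\bar\chi=n^2\exp(-c\epsilon\theta^{2\alpha}\Gamma). \tag{A.11}
$$

*Step 2. Candidates and weights.* Let $h=[d/4]$. Form $2h$ disjoint pools of $p_0=[p/d]$ null columns each. A *candidate* consists of $\sigma\in\mathcal P$ and one column from each pool. Denote these columns by $x^{1+},x^{1-},\ldots,x^{h+},x^{h-}$.

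The candidate is *admissible* if $x^{l\pm}\in A_\pm$ and $K_\sigma(x_T^{l\pm})\ge t'$ for all $l$ and both signs. By (A.8), this has probability $q^{2h}$. By Lemma 7(ii) and (A.1), $p_0q\ge e^{-C\Gamma}$. Define

$$
\xi=h^{-1/2}\sum_{l=1}^h(x^{l+}-x^{l-}),\qquad \delta=\sqrt\epsilon/\ell,\qquad W=\exp\{-\|\xi_U\|^2/(2\delta^2)\}.
$$

Let $Z$ be the sum of $W$ over the admissible candidates.

Condition on one candidate, or two, being admissible. By (A.8) and Lemma 7(iii), the $U$-parts of the distinct columns involved are independent with law $\nu$. Let $g$ be the conditional mean of $W$. Then $EZ=|\mathcal P|(p_0q)^{2h}g$.

Conditionally, $\xi_U$ is the difference of two independent copies of a vector whose covariance matrix has trace at most $Cn$. That vector lies in a fixed ball of radius $C\sqrt n$ with probability at least $1/2$. The ball meets at most $(C/\delta)^n$ cubes of a grid of side $\delta$. By the Cauchy–Schwarz inequality, the two copies fall in the same cube with probability at least $(\delta/C)^n/4$, and then $W\ge e^{-n/2}$. Hence

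$$
g\ge(c\delta)^n. \tag{A.12}
$$

Let $\varphi$ be the characteristic function of $\nu$, and let $\mathcal N$ be standard normal in $\mathbb R^U$. Since $W$ is the average of $\exp(\mathrm i\,\mathcal N^T\xi_U/\delta)$ over $\mathcal N$,
$$g=E|\varphi\{\mathcal N/(\delta\sqrt h)\}|^{2h}.$$
If $v\le h$ columns are given arbitrary values, at least $h-v$ of the pairs $(x^{l+},x^{l-})$ remain free. The conditional mean of $W$ is then at most

$$
E|\varphi\{\mathcal N/(\delta\sqrt h)\}|^{2(h-v)}\le g^{1-v/h}, \tag{A.13}
$$

by Jensen's inequality. For $v>h$ it is at most 1.

*Step 3. The second moment.* Two candidates with orderings $\sigma,\sigma'$ and $v$ common columns are both admissible with probability $q^{4h-v}\chi(\sigma,\sigma')^v$. For given orderings there are at most $\binom{2h}vp_0^{4h-v}$ such pairs. By (A.13),

$$
\begin{aligned}
\frac{EZ^2}{(EZ)^2}&\le\frac1{|\mathcal P|^2}\sum_{\sigma,\sigma'}\sum_{v=0}^{2h}\binom{2h}v\Big\{\frac{\chi(\sigma,\sigma')}{p_0q}\Big\}^vg^{-\min(v/h,1)}\\
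&\le\frac{(1+e^{C\Gamma})^{2h}}{|\mathcal P|g}+\big(1+\bar\chi e^{C\Gamma}g^{-1/h}\big)^{2h}.
\end{aligned}
$$

The first term comes from $\sigma=\sigma'$, and by (A.12) it is at most $(C/\delta)^n/|\mathcal P|$. It tends to zero by (A.10), because $\log(1/\delta)\sim\frac12\log\log\theta$.

For the second term, (A.12) gives $g^{-1/h}\le e^{C\ell\Gamma}$. By (A.11) and (A.1),
$$\bar\chi e^{C\Gamma}g^{-1/h}\le\exp(-\theta^\alpha\Gamma)=o(1/n).$$
The second term therefore tends to one, and $Z/EZ\to1$ in probability.

*Step 4. Breakdown.* Discard the admissible candidates with $\|\xi_U\|^2>4n\delta^2\log(1/\delta)$. These have $W\le\delta^{2n}=o(g)$. Also discard those for which a null column outside the candidate has $|K_r|\ge t$. For a fixed candidate, this event is independent of its columns and has probability at most $2/n$.

The expected discarded weight is $o(EZ)$. So, with probability tending to one, some admissible candidate remains.

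All its columns have $K_r\ge t$, and at most $2h+|I|\le d$ columns of $X$ have $|K_r|\ge t$. Hence RSIS retains all its columns. By Lemma 7(iv),

$$
\sum_{i\in T}\xi_i\ge\sqrt h\,\Delta\ge cn\sqrt\epsilon,\qquad\text{whereas}\qquad\|\xi_U\|_1\le2n\delta\sqrt{\log(1/\delta)}=o(n\sqrt\epsilon).
$$

Lemma 1(ii) gives $P(\varepsilon^*_{\rm RSIS}\le m/n)\to1$. As $\eta$ was arbitrary in both bounds, Theorem 1 is proved. $\square$

**Proof of Theorem 2.** Let $\bar\Phi=1-\Phi$, and define $t$ by $p\bar\Phi(t+1/n)=n\log^2n$. Then $t\sim\sqrt{2L}$ and $p\bar\Phi(t)\le2n\log^2n$. With probability tending to one, the following statements hold.

(a) For every unit vector $u\in\mathbb R^n$, at least $d$ columns satisfy $X_j^Tu\ge t$.

(b) For every set $S$ of size $d$, $X_S$ has full column rank and $\|X_S\|\le\Lambda$, where $\Lambda=\sqrt n+\sqrt d+\sqrt{2(dL+n)}\sim\sqrt{2\theta n}$.

For (a), take an $n^{-2}$-net of the sphere with at most $(3n^2)^n$ points. At each point, fewer than $d$ columns exceed $t+1/n$ with probability at most $\exp(-n\log^2n/8)$. Also $\max_j\|X_j\|\le n$ with probability tending to one. For (b), sum the usual tail bound for the norm of a Gaussian matrix over at most $p^d$ sets.

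We first prove (ii). Let $T$ be the support of $z$, and $m=|T|$. Almost surely, for large $s$, SIS retains the set $S$ of the $d$ largest $|X_j^Tz|$. Put $\xi=d^{-1/2}\sum_{j\in S}\operatorname{sgn}(X_j^Tz)X_j$. By (a),
$$\sum_{i\in T}\xi_i\ge t\sqrt{md}\ge\{1+o(1)\}\sqrt{1+\eta}\;n\sqrt{2/\pi}.$$
The set $S$ and the signs depend only on the rows in $T$. Thus $\xi_{T^c}$ is standard normal, and $\|\xi_{T^c}\|_1\le n\sqrt{2/\pi}+o_P(n)$. Lemma 1(ii) proves (ii), and with it the upper bound in (i).

For the lower bound, fix $0<\eta<1$ and let $m=[(1-\eta)n/(\pi\theta)]$. Suppose that (a) and (b) hold and that $m$ replacements cause breakdown. Lemma 1(i) gives sets $T$ and $S$, and a sequence of responses whose norms diverge. A limit point $u$ of the normalized responses is a unit vector supported on $T$. By (a) and continuity, $|X_j^Tu|\ge t$ for all $j\in S$. By fragility and (b),

$$
\min_{\|b\|=1}\|(X_Sb)_{T^c}\|_1\le\sqrt m\,\Lambda\le(1-\eta/3)\,n\sqrt{2/\pi}. \tag{A.14}
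$$

Let $u'$ be the point nearest to $u$ in a fixed $\theta^{-2}$-net of the unit sphere of $\mathbb R^T$. By (b),

$$
2t\sum_{j\in S}(t-|X_j^Tu'|)_+\le2t\sqrt d\,\Lambda\theta^{-2}\le Cn/\theta. \tag{A.15}
$$

For fixed $(T,S,u')$, the outer inequalities in (A.14) and (A.15) involve disjoint rows, so they define independent events.

The minimum in (A.14) is a $\sqrt n$-Lipschitz function of the entries. By symmetrization and contraction, its mean is at least $(n-m)\sqrt{2/\pi}-C\sqrt{nd}$. The first event thus has probability at most $e^{-c\eta^2n}$.

For a standard normal variable $V$ with density $\phi$,
$$Ee^{-2t(t-|V|)_+}\le2\bar\Phi(t)+2\phi(t)/t\le5\bar\Phi(t).$$
The second event thus has probability at most $e^{Cn/\theta}\{5\bar\Phi(t)\}^d$.

Summing over $(T,S,u')$ gives at most

$$
\binom nm(3\theta^2)^m\,e^{Cn/\theta}\,(10e\Gamma\log^2n)^d\,e^{-c\eta^2n}.
$$

Every factor but the last is $e^{o(n)}$, since $m\le n/\theta$, $d=n/\Gamma$ and $\log n\le C_0\Gamma$. The bound tends to zero, which completes the proof. $\square$

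**Proof of Proposition 1.** Apply Lemma 4 with $\kappa=0$ and with $X_I$ omitted. The probability that some $d$ columns form an $m$-fragile matrix is at most $e^{\theta n}(C\epsilon\ell)^{n/2}$. This tends to zero for $m=[cn]$ with $c$ small. Lemma 1(i) gives the result. $\square$

**Proof of Theorem 3.** The rank vector used by sliced screening is determined by the slice numbers. For an element of $\mathcal Y_m$, these are determined by the replaced positions and their slices. Lemma 5 therefore applies with $N=2^nG^m$. For $m=[cn/\log G]$ and small $c$, its bound tends to zero. With Lemma 1(i), this proves (i).

For (ii), put $u=2(n^3L)^{1/2}$. By Lemma 2(i), with probability tending to one, all null columns have statistics at most $u$ in absolute value.

For $j\in I$, split the statistic into pairs within slices and pairs between slices. By exchangeability of the observations, the first part has the law of a sum of independent null statistics of the form (2.1), one for each slice. It exceeds $u$ in absolute value with probability at most $2e^{-u^2/n^3}$. Given $y$, the entries of $X_j$ are independent. The bounded differences inequality shows that the second part differs from its conditional mean by more than $u$ with probability at most $2e^{-u^2/(2n^3)}$. Both bounds, summed over $j$, tend to zero.

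Let $\varrho_j=\operatorname{corr}(x_{1j},y_1)$, and standardize the responses. A pair in different slices with $y_i>y_l$ contributes
$$
2\Phi\Big\{\frac{\varrho_j(y_i-y_l)}{\sqrt{2(1-\varrho_j^2)}}\Big\}-1
$$
to the conditional mean, and this has the sign of $\varrho_j$. A response in the top fifth and one in the bottom fifth always lie in different slices. With probability tending to one, all such pairs differ by at least a positive constant. The statistic of every $j\in I$ is then at least $c|\varrho_j|n^2-2u$ in absolute value. This exceeds $u$ when the constant $C$ in (ii) is large, so $I\subset\mathcal M$. $\square$

## References

Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* **199**, 100-106.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

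Deng, S., Garg, S., Jha, S., Mahloujifar, S., Mahmoody, M. and Thakurta, A. (2020). A separation result between data-oblivious and data-aware poisoning attacks. arXiv:2003.12020.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157-184. Wadsworth, Belmont.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. In *Proc. 39th ACM Symposium on Theory of Computing*, 85-94.

Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *J. Amer. Statist. Assoc.* **87**, 143-148.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. Roy. Statist. Soc. Ser. B* **74**, 37-65.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

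Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. Ser. B* **70**, 849-911.

Ghosh, A. and Thoresen, M. (2026). Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58**, 1195-1214.

Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. In *2nd Symposium on Simplicity in Algorithms*. arXiv:1809.08055.

Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *Ann. Statist.* **40**, 1846-1877.

Li, G., Peng, H. and Zhu, L. (2011). Nonconcave penalized M-estimation with a diverging number of parameters. *Statist. Sinica* **21**, 391-419.

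Mallows, C. L. (1957). Non-null ranking models. I. *Biometrika* **44**, 114-130.

Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.* **27**, 1164-1177.

Shin, W. and Park, S. (2026). Sparse regression distilled from a single robust fit. arXiv:2609.23937.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.* **34**, 1960-1989.
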